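# A linear lower bound on the sample size for learning sparse Gaussian ancestral graphs without eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a maximal ancestral graph from $n$ Gaussian observations on $p$ variables. Colombo, Maathuis, Kalisch and Richardson proved consistency of the RFCI algorithm under a bound on adjacency sets, and of the FCI algorithm under a stronger bound on Possible-D-SEP sets. We show that a condition of the second kind cannot be avoided by any estimator in the following class: degrees are bounded, adjacency- and orientation-faithfulness hold with a fixed gap for conditioning sets of all sizes, and low-order partial correlations stay away from $\pm1$. In this class, $O(\log p)$ observations suffice for the adjacency guarantees of RFCI. For suitable fixed constants, however, every estimator of the FCI skeleton has worst-case error probability at least $1/2$ when $n\le p/2-O(1)$. The order $p$ is optimal. Our examples have nearly singular covariance matrices, and no gap is imposed on distant pairs.

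## 1. Introduction

We ask how many observations are needed to learn the adjacencies of a sparse causal system with latent variables. Section 1.1 recalls the answer when all variables are observed, Section 1.2 describes what is known with latent variables, and Section 1.3 summarizes our results.

### 1.1. Systems without latent variables

For Gaussian directed acyclic graphs (DAGs) of bounded degree, the PC algorithm needs $O(\log p)$ observations if nonzero partial correlations are bounded away from zero [11]. The gap is only needed for adjacent pairs and unshielded triples, in a quantitative form of adjacency- and orientation-faithfulness [13, 17]. No bound on the eigenvalues of the covariance matrix is required.

Logarithmic rates without eigenvalue bounds also hold for undirected Gaussian graphical models [12] and for DAGs with equal error variances [6]. The lower bounds in these settings are likewise logarithmic in $p$ [6, 9].

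### 1.2. Two sparsity conditions for systems with latent variables

With latent variables, the target is a partial ancestral graph (PAG). Colombo et al. [5] analyzed two algorithms for it. FCI finds the exact skeleton. RFCI may keep extra edges between variables that no subset of their neighbors separates. The consistency theorem for RFCI bounds the adjacency sets [assumption (A3)]. The theorem for FCI requires the Possible-D-SEP sets to have size $r_n=O(n^{1-b})$ with $b>0$ [assumption (A3′)]. The difference is attributed in [5] to the greater complexity of FCI.

Later work suggests that a better algorithm might remove it. FCI+ [4] finds the complete PAG with polynomially many oracle tests when the degree is bounded. Chen, Drton and Shojaie [3] note that separating sets can be large even then, and obtain consistency from small conditioning sets under conditions that limit the contribution of long paths.

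The lower bounds in [1, 8] count oracle tests rather than observations, and the impossibility result of [15] uses arbitrarily weak dependences. We know of no earlier superlogarithmic lower bound for Gaussian ancestral graphs with fixed degree and fixed gap.

### 1.3. New contributions

We work with the local form of the gap condition from Section 1.1, imposed for conditioning sets of every size. The exact assumptions, and their relation to those of [5], are in Section 2.2.

We construct models of bounded degree in which two variables are independent given all $p-2$ others, but have a partial correlation of constant size given any other set (Theorem 3.1). A latent common cause of the two variables can be added so that the new edge is strong for every conditioning set. Yet no estimator can reliably detect it from $p/2-1$ observations when the units of measurement are unknown.

It follows that, in this class, the FCI skeleton needs $\Theta(p)$ observations, while the adjacency guarantees of RFCI need $O(\log p)$ (Theorems 3.2 and 3.3). Moreover, the exponent in (A3′) is sharp in this class: uniformly consistent estimation is possible for every $b>0$ and can be impossible for $b=0$.

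Section 4 gives the construction. All proofs are in the Supplement, which follows the Discussion.

## 2. Preliminaries

### 2.1. Graphical definitions

We use the terminology of [5, 14]. A DAG with latent and selection variables determines a maximal ancestral graph (MAG) $\mathcal M$ on the observed variables. An *inducing path* is a path whose interior vertices are colliders and ancestors of an endpoint. An ancestral graph is maximal if and only if no inducing path joins nonadjacent vertices [14].

The adjacencies of an FCI-PAG satisfy (i) and (ii) below, and those of an RFCI-PAG satisfy (i) and (ii′) [5, Definitions 3.1 and 3.2].

- (i) Nonadjacent variables are conditionally independent given some set.
- (ii) Adjacent variables are conditionally dependent given every set.
- (ii′) Adjacent variables are conditionally dependent given every subset of the adjacency set of either one.

Under faithfulness, (i) and (ii) say that the skeleton is that of $\mathcal M$.

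Step 1 of both algorithms starts from the complete graph. It tests each remaining edge given subsets, of increasing size, of the current adjacency sets of its endpoints, and stores the separating sets it finds. The later steps of RFCI condition only on subsets of stored separating sets.

**Definition 2.1.** The *local skeleton* of $\mathcal M$ joins $i$ and $j$ if no subset of $\operatorname{adj}(\mathcal M,i)\setminus\{j\}$ or of $\operatorname{adj}(\mathcal M,j)\setminus\{i\}$ $m$-separates them.

The local skeleton contains the output of the oracle Step 1 for every ordering of the variables.

**Definition 2.2.** Let $i,j\notin Z$. The triple $(i,j,Z)$ is *locally open* if $i$ and $j$ are adjacent, or if there is an unshielded triple $\langle i,k,j\rangle$ in which $k$ is a collider in $Z$ or a noncollider outside $Z$.

### 2.2. Assumptions

We observe $n$ independent copies of $W=(W_1,\dots,W_p)$, whose partial correlations are denoted by $\rho_{ij|Z}$. Let $\mathcal P(p,q,r,c,M)$ be the class of distributions satisfying the following conditions.

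- (B1) $W$ is nonsingular Gaussian and faithful to a MAG $\mathcal M$.
- (B2) The local skeleton of $\mathcal M$ has maximum degree at most $q$.
- (B3) $|\rho_{ij|Z}|\ge c$ for every locally open $(i,j,Z)$, whatever the size of $Z$.
- (B4) $|\rho_{ij|Z}|\le M<1$ whenever $|Z|\le q$.
- (B5) The Possible-D-SEP sets of the oracle FCI algorithm have size at most $r$.

Conditions (B2) and (B5) play the roles of (A3) and (A3′), and (B5) is void for $r=p$. Condition (B4) is the upper bound in assumption (A5) of [5], as stated there for RFCI.

Condition (B3) differs from the lower bound in (A5) in two ways. It covers conditioning sets of all sizes, which rules out weak edges that merely look strong at low orders. It does not cover distant pairs, for the following reason.

**Remark 2.1.** Suppose that there are no selection variables, that (B1), (B2) and (B4) hold, and that *all* nonzero partial correlations of order at most $q$ are at least $c$ in absolute value. Then every vertex has at most $(q+1)c^{-2}(1-M^2)^{-q}$ proper ancestors (Section S.4). With fixed constants, a gap for all pairs thus excludes even a long directed chain.

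## 3. Bounds on the sample size

Our main construction is summarized in the following theorem.

**Theorem 3.1.** *There are absolute constants $q$, $c>0$ and $M<1$ with the following property. For every sufficiently large $m$, there are MAGs $\mathcal M^0$ and $\mathcal M^1$ on $p_m$ vertices, where $p_m\to\infty$ with bounded increments, such that $\mathcal M^1$ is $\mathcal M^0$ plus one edge $x\leftrightarrow y$. For all small $\delta>0$, there are covariance matrices $\Sigma^0_\delta$ and $\Sigma^1_\delta$ such that:*

*(a) $N(0,\Sigma^\tau_\delta)$ satisfies (B1)–(B4) with MAG $\mathcal M^\tau$, for $\tau=0,1$. It is the margin of a faithful linear Gaussian DAG model without selection variables.*

*(b) Under $\Sigma^0_\delta$, we have $\rho_{xy|Z}=0$ if $Z$ consists of all other vertices, and $|\rho_{xy|Z}|\ge c$ for every other $Z$.*

*(c) As $\delta\to0$, both matrices converge to the same matrix $\Sigma^*$. It has rank $p_m-2$, and all its principal submatrices of that size are nonsingular.*

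Part (c) shows that an estimator based on the sample correlation matrix cannot reliably distinguish the two models from a small sample. A rescaling argument gives this for every estimator.

**Theorem 3.2.** *Let $q,c,M$ be as in Theorem 3.1. There is an absolute constant $C_0$ such that, whenever $r=2n+C_0\le p$, every estimator $\hat{\mathcal C}$ based on $n$ observations satisfies*
$$
\inf_{P\in\mathcal P(p,q,r,c,M)}\mathbb P\big[\hat{\mathcal C}\text{ has the skeleton of }\mathcal M\big]\le 2^{-\lfloor p/r\rfloor}.
$$
*This remains true if selection variables are excluded.*

The estimator may be randomized and need not use independence tests.

The matching upper bounds follow from the argument of [5, 11]. All tests are Fisher's $z$-test at level $2(1-\Phi(\sqrt n\,c/2))$, as in [5]. Put
$$
n(s)=C_1c^{-2}\{s\log(ep/s)+\log(p/\varepsilon)\}.
$$

**Theorem 3.3.** *There is an absolute constant $C_1$ such that, for $1\le q,r\le p$, $0<\varepsilon<1$ and every distribution in $\mathcal P(p,q,r,c,M)$, each of the following holds with probability at least $1-\varepsilon$.*

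*(a) If $n\ge n(q)$, the output of the sample RFCI algorithm satisfies (i) and (ii′).*

*(b) If $n\ge n(r)$, testing all conditioning sets of size at most $r$ recovers the skeleton of $\mathcal M$.*

Fix $q,c,M$ as in Theorem 3.1, and fix $\varepsilon<1/2$. For $r=p$, the two theorems show that passing from (ii′) to (ii) raises the required sample size from $O(\log p)$ to $\Theta(p)$.

Next let $p_n$ grow polynomially in $n$. The skeleton can be estimated uniformly consistently if $r_n=O(n^{1-b})$ with $b>0$. If $r_n=2n+C_0$ and $p_n/n\to\infty$, the worst-case probability of success tends to zero for every estimator.

## 4. The construction

We first define a graph on *nodes*, and then replace each node by a cluster of observed vertices.

### 4.1. The graphs

The graph $\mathcal G^0$ has *ordinary* nodes $a_t,b_t,h_t$ in layers $t=1,\dots,m$, and two further nodes $x$ and $y$. Whenever the indices are in range, it has the edges
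$$
a_t\leftrightarrow a_{t+1},\qquad b_t\leftrightarrow b_{t+1},\qquad b_t\leftrightarrow h_t,
$$
$$
b_t,h_t\to a_{t+1},\qquad a_t,b_t,h_t\to h_{t+1},\qquad b_t,h_t\to h_{t+2}.
$$
Both $x$ and $y$ are adjacent to exactly the five nodes in
$$
J=\{b_{m-1},h_{m-1},a_m,b_m,h_m\}.
$$
Two of these edges are $a_m\leftrightarrow x$ and $b_m\leftrightarrow y$. The other eight are directed into $x$ or $y$.

Call the edges and unshielded triples of $\mathcal G^0$ *short paths*. If an ordinary node lies on $k$ short paths, its cluster has $k+2$ vertices when it is some $a_t$, and $k+3$ vertices otherwise. The nodes $x$ and $y$ remain single vertices. Cluster sizes are bounded by an absolute constant.

To obtain $\mathcal M^0$, join all vertices within a cluster by bi-directed edges, and copy each edge of $\mathcal G^0$ to all pairs of vertices from its two clusters. Adding $x\leftrightarrow y$ gives $\mathcal M^1$.

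**Lemma 4.1.** *$\mathcal M^0$ and $\mathcal M^1$ are MAGs. The degrees of their local skeletons are bounded by an absolute constant $q$.*

### 4.2. The distributions

Let $\eta>0$ be small. Take independent standard normal variables $\alpha_0,\dots,\alpha_m$, $\xi$, and $\alpha'_t,\beta_t,\gamma_t$ for $1\le t\le m$. Take two more, $N_u$ and $N'_u$, for every node $u$ of the form $b_t$ or $h_t$. Put
$$
N_t=N_{b_t}+N_{h_t},\qquad N'_t=N'_{b_t}+N'_{h_t},\qquad \alpha'_0=\beta_0=N_0=N'_0=0,
$$
and define
$$
\begin{aligned}
A_t&=\alpha_{t-1}+\eta\alpha_t+\eta^2N_{t-1}, & B_t&=\gamma_t+\eta\beta_{t-1}+\eta^2\beta_t,\\
A'_t&=\alpha'_t+\eta\alpha'_{t-1}+\eta^2N'_{t-1}, & H_t&=\gamma_t+\eta\beta_{t-1}+\eta^2\alpha_{t-1}.
\end{aligned}\tag{4.1}
$$
We abbreviate
$$
\tilde A_t=A_t-\eta^2N_{t-1},\qquad \tilde A'_t=A'_t-\eta^2N'_{t-1},\qquad D_t=(B_t-H_t)/\eta^2.
$$
Then
$$
D_t+\tilde A_t=\beta_t+\eta\alpha_t.\tag{4.2}
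$$

The idea is as follows. We shall set $\alpha_0=0$, and let $x$ and $y$ carry $\alpha_m$ and $\beta_m$. By (4.2), the last two layers reveal $\beta_m+\eta\alpha_m$. Given these layers, $\alpha_m$ and $\beta_m$ are therefore dependent unless $\alpha_m$ is known. But $\tilde A_t$ is a noninvertible moving average, from which $\alpha_m$ can be recovered only by using every term.

To obtain (B3), we give each short path its own source of dependence, in the spirit of the product construction of Geiger and Pearl [10]. For each short path $\pi$, take an independent centered Gaussian vector $(T^\pi_u)_{u\in\pi}$, with its own parameters $s,s'$ where needed. In the first two cases below, all nodes are ordinary. In the others, $z\in\{x,y\}$.

- (T1) For an edge $\langle u,v\rangle$, the precision matrix has unit diagonal and off-diagonal entry $-\eta s$.
- (T2) For a triple $\langle u,w,v\rangle$, the precision matrix has unit diagonal, entry $-\eta s$ at $uw$ and entry $-\eta s'$ at $wv$. The entry at $uv$ is $\eta^2ss'$ if $w$ is a collider, and $0$ otherwise.
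- (T3) For $\langle z,w\rangle$ or $\langle x,w,y\rangle$, all components equal one standard normal variable.
- (T4) For $\langle z,w,v\rangle$ with $v$ ordinary, $(T_w,T_v)$ is as in (T1). We put $T_z=T_w-\eta sT_v$ if $w$ is a collider, and $T_z=T_w$ otherwise.
- (T5) For $\langle u,z,v\rangle$, the variables $T_u,T_v$ are independent standard normal, and $T_z=T_u+T_v$.

The variables $T^\pi_u$ at ordinary nodes are called *probes*. The *coordinates* of an ordinary node $u$ are its probes together with

- $A_t,A'_t$ if $u=a_t$;
- $B_t,N_u,N'_u$ if $u=b_t$;
- $H_t,N_u,N'_u$ if $u=h_t$.

The variables $V_i$ in the cluster of $u$ are obtained by multiplying its coordinates by a square matrix of *loadings*. Finally,
$$
V_x=\lambda\alpha_m+\alpha'_m+\xi+\eta^2\sum_{\pi\ni x}\lambda^\pi_xT^\pi_x,\qquad
V_y=\beta_m+\eta^2\sum_{\pi\ni y}\lambda^\pi_yT^\pi_y.\tag{4.3}
$$
The *parameters* are the loadings and the numbers $s,s',\lambda,\lambda^\pi_x,\lambda^\pi_y$.

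Let $V^*$ be $V$ with $\alpha_0$ and $\xi$ set to zero, and let $\Sigma^*$ be its covariance matrix. Let $(\zeta_x,\zeta_y)$ be an independent Gaussian pair with unit variances and correlation $\tau/2$. Define $W^\tau_\delta$ by adding $\delta\zeta_x$ to $V^*_x$ and $\delta\zeta_y$ to $V^*_y$.

**Lemma 4.2.** *If the loading matrices are invertible, $W^\tau_\delta$ is the observed margin of a linear Gaussian model on a DAG with latent variables whose MAG is $\mathcal M^\tau$. Some error variances may be zero.*

The main difficulty is to choose the parameters so that one gap works for all conditioning sets and all $m$.

**Lemma 4.3.** *There are constants $\eta,c>0$ and $M<1$, and for every sufficiently large $m$ a choice of parameters with invertible loading matrices, such that:*

*(a) $\Sigma^*$ has the properties in Theorem 3.1(c), and $W^\tau_\delta$ is nonsingular.*

*(b) Under $W^\tau_\delta$, $\liminf_{\delta\to0}|\rho_{ij|Z}|>c$ for every triple that is locally open in $\mathcal M^\tau$, and for every $(x,y,Z)$ with $|Z|<p_m-2$.*

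*(c) Under $W^\tau_\delta$, $\limsup_{\delta\to0}|\rho_{ij|Z}|<M$ whenever $|Z|\le q$.*

## 5. Discussion

RFCI gives up the exact skeleton in order to save computation. In the class studied here, the same concession also reduces the required sample size exponentially. No improvement of the search strategy can close this gap.

The result has three limitations.

1. The covariance matrices are nearly singular. They satisfy (B4), but some partial correlations of high order are close to $\pm1$. We prove nothing about models with eigenvalues bounded away from zero.
2. The examples do not satisfy the lower bound of (A5) for distant pairs, and by Remark 2.1 they cannot. Our sharpness statement concerns (A3′) under (B3) and (B4).
3. Theorem 3.3(a) concerns adjacencies only. Consistency of the edge marks of RFCI is proved in [5] under (A5).

We have not tried to minimize $q$. It would be interesting to know the smallest degree at which the linear lower bound appears.

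## Supplement: proofs

### S.1. Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** In this proof only, place $x$ and $y$ in layer $m+1$. Directed edges increase the layer, and bi-directed edges join equal or consecutive layers. Since the graphs are simple, they are ancestral.

Consider an inducing path between nonadjacent vertices. The interior vertex next to one endpoint is not an ancestor of that endpoint, so it is an ancestor of the other. If an end edge were directed, the interior vertex at the opposite end would thus be an ancestor of both endpoints, which is impossible. Hence all edges of the path are bi-directed. The path does not use $x\leftrightarrow y$, since $x$ and $y$ have no children.

The bi-directed edges of $\mathcal G^0$ form a forest. Our path visits all nodes of the forest path between its end nodes $u$ and $v$, so the forest path is also inducing. Suppose that the layer of $u$ is at most that of $v$. The node next to $v$ is a proper ancestor of $u$, and so lies in a lower layer than $u$. This is impossible, because layers are monotone along forest paths. Both graphs are therefore maximal.

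Now let $j$ lie at least three layers above $i$. We claim that $\operatorname{pa}(j)$ separates them. A path leaving $j$ through a parent is blocked. A path leaving through a child or spouse $k$ must contain a collider that descends from $k$, since $i$ lies below $k$. This collider is not an ancestor of $\operatorname{pa}(j)$, since $k$ is not an ancestor of $j$. So the local skeleton joins only vertices at most two layers apart. ∎

**Proof of Lemma 4.2.** We write each coordinate, and each of $V^*_x,V^*_y$, as a linear function of coordinates at parent nodes and of independent sources. Each source must enter at one node only, or at two nodes joined by a bi-directed edge.

For $A_t,A'_t,B_t$, this is (4.1). The sources $\alpha_t,\alpha'_t$ enter at $a_t$ and $a_{t+1}$, or at $a_m$ and $x$. The source $\beta_t$ enters at $b_t$ and $b_{t+1}$, or at $b_m$ and $y$. The source $\gamma_t$ enters at $b_t$ and $h_t$, because $\alpha_0=0$ and (4.2) give
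$$
H_1=\gamma_1,\qquad H_{t+1}=\gamma_{t+1}+\eta(D_t+\tilde A_t),
$$
and the last term is a function of the parents of $h_{t+1}$.

Each $T^\pi$ has such a representation on $\pi$:

- Any Gaussian pair has one on a single edge of either type. This covers (T1).
- In (T2), the vector is a Markov chain if $w$ is a noncollider. If $w$ is a collider, $T_u$ and $T_v$ are independent.
- In (T4), a noncollider $w$ is a parent of $z$, since $a_m$ and $b_m$ have no ordinary children. If $w$ is a collider, $T_z$ is independent of $T_v$ and is a source shared by $z$ and $w$.
- Cases (T3) and (T5) are immediate.

The pair $(\zeta_x,\zeta_y)$ needs a shared source only for $\tau=1$.

Multiplying by the loadings gives a linear model with the directed edges of $\mathcal M^\tau$. Let each source be a latent parent of all vertices in its one or two clusters. Two vertices then share a latent parent exactly when they are joined by a bi-directed edge. By Lemma 4.1, the MAG of this DAG is $\mathcal M^\tau$. ∎

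### S.2. Proof of Lemma 4.3

We show that each relevant conditional covariance vanishes to bounded order in $\eta$, and that its leading term belongs to a finite list independent of $m$ and $Z$.

**Conventions.** From now on, $x$ and $y$ belong to layer $m$. Write $t(i)$ for the layer of $i$, and put $\operatorname{dist}(i,j)=|t(i)-t(j)|$.

The *primitive* variables are the probes and the standard normal variables introduced before (4.1). Let $\mathcal L$ be their span. We write $\operatorname{Cov}(\cdot\mid Z)$ for conditioning on $V_Z$, and $\operatorname{Cov}^*(\cdot\mid Z)$ for conditioning on $(V_Z,\alpha_0,\xi)$. The complement of $Z$ among all vertices is $U$.

For a rational function $f$ of $\eta$ and the parameters, $\operatorname{ord}f$ is the lowest exponent in its Laurent expansion in $\eta$, with $\operatorname{ord}0=\infty$. Differentiating in a parameter cannot lower the order. Nor can extracting a coefficient with respect to parameters in which $f$ is polynomial. All our functions have rational coefficients. Hence $|f|\asymp\eta^{\operatorname{ord}f}$ as $\eta\downarrow0$ when the parameters are algebraically independent reals.

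Attach loadings to the layer of their node, $s$ and $s'$ to the lowest layer of their path, and all $\lambda$'s to layer $m$. Let $\Lambda$ be an integer, always above a sufficiently large absolute constant. Let $\Theta$ be a finite set of algebraically independent reals. An assignment of values in $\Theta$ to the parameters is *admissible* if parameters from any $\Lambda$ consecutive layers receive distinct values. For each $\Lambda$, a single $\Theta$ provides admissible assignments for all $m$.

The symbols $O$, $\lesssim$ and $\gtrsim$ refer to $\eta\downarrow0$. They may depend on $\Lambda$ and $\Theta$, but are uniform in $m$, the vertices, $Z$ and the admissible assignment. The letter $K$ denotes absolute constants, which may change from line to line and do *not* depend on $\Lambda$ or $\Theta$. For fixed $m$ we may give all parameters distinct values, so these estimates also bound orders.

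**Lemma S.1.** *The $V_i$ form a basis of $\mathcal L$. The eigenvalues of $\operatorname{Cov}(V_U\mid Z)$ are $\gtrsim\eta^K$ and $\lesssim1$, and*
$$
|\operatorname{Cov}(V_i,V_j\mid Z)|\lesssim\eta^{\operatorname{dist}(i,j)/5-K}.
$$
*Removing from $Z$ any layers at distance more than $R$ from $i$ changes this covariance by $O(\eta^{R/5-K})$.*

*Proof.* The span of the coordinates in layer $t$ has a basis consisting of its probes, its variables $N_u,N'_u$, and
$$
A_t=\alpha_{t-1}+O(\eta),\quad A'_t=\alpha'_t+O(\eta),\quad H_t=\gamma_t+O(\eta),\quad D_t+A_t=\beta_t+O(\eta).
$$
In layer $m$, add
$$
E=(D_m+A_m-V_y)/\eta=\alpha_m+O(\eta),\qquad V_x-\lambda E-A'_m=\xi+O(\eta).
$$
Every primitive variable is the leading term of exactly one basis element. Layers more than four apart are independent. The joint covariance of these elements is therefore $I+O(\eta)$ in operator norm.

These elements are combinations of the $V_i$ in their own layer, with coefficients $O(\eta^{-3})$. Also, $\operatorname{Cov}(V)$ is banded with bounded entries. This proves the basis claim and the eigenvalue bounds for $Z=\varnothing$. The bounds pass to Schur complements.

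Orthonormalize $V_Z$ within each layer, obtaining a vector $e$. Then $\operatorname{Cov}(e)=I-G$, where $\|G\|\lesssim\eta$ and $G$ connects only layers at most four apart. Thus
$$
\operatorname{Cov}(V_i,V_j\mid Z)=\operatorname{Cov}(V_i,V_j)-\sum_{k\ge0}\operatorname{Cov}(V_i,e)\,G^k\operatorname{Cov}(e,V_j).
$$
The $k$th term is $O(\|G\|^k)$. It involves only layers of $Z$ within $4(k+1)$ of $i$, and it vanishes if $\operatorname{dist}(i,j)>4(k+2)$. Summing the geometric tails gives both remaining claims. ∎

For $T\in\mathcal L$, let $\ell_i(T)$ be the coefficient of $V_i$ in $T$. Put
$$
P_i=(\ell_i(\alpha_0),\ell_i(\xi))^\top,\qquad d_{ij}=\det(P_i,P_j).
$$
From (4.1)–(4.3) we obtain
$$
\begin{aligned}
\alpha_0&=\sum_{t=1}^m(-\eta)^{t-1}\tilde A_t+(-\eta)^m\alpha_m,\\
\xi&=V_x-\lambda\alpha_m-\sum_{t=1}^m(-\eta)^{m-t}\tilde A'_t-\eta^2\sum_\pi\lambda^\pi_xT^\pi_x,\\
\eta\alpha_m&=D_m+\tilde A_m-V_y+\eta^2\sum_\pi\lambda^\pi_yT^\pi_y.
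\end{aligned}\tag{S.1}
$$
These identities expand $\alpha_0$ and $\xi$ in the coordinates and $V_x,V_y$. In particular,
$$
P_x=(0,1)^\top,\qquad P_y=((-\eta)^{m-1},\lambda/\eta)^\top.
$$

**Lemma S.2.** *For $i\ne j$,*
$$
\eta^{m-\operatorname{dist}(i,j)+K}\lesssim|d_{ij}|\lesssim\eta^{m-\operatorname{dist}(i,j)-K}.
$$
*This remains true if at most one probe per node is deleted from the expansions of $\alpha_0$ and $\xi$.*

*Proof.* We first show that, at each ordinary node $u$, the coefficient vectors of $\alpha_0$ and $\xi$ are linearly independent.

If $u\notin J$, use the coordinates $(A_t,A'_t)$ or $(N_u,N'_u)$. The expansion of $\alpha_0$ contains only the first of these, and that of $\xi$ contains the second.

If $u\in J$, use its probes for $\pi_1=\langle x,u\rangle$, $\pi_2=\langle y,u\rangle$ and $\pi_3=\langle x,u,y\rangle$. On these, the two coefficient vectors span the same space as
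$$
(0,\lambda_y^{\pi_2},\lambda_y^{\pi_3})\quad\text{and}\quad(\lambda_x^{\pi_1},0,\lambda_x^{\pi_3}).
$$
All three $2\times2$ minors are nonzero, so deleting one probe does no harm.

The values of the $\ell_i$ on the coordinates of a node are the entries of its inverse loading matrix. These are algebraically independent and may replace the loadings as parameters. For an ordinary vertex $i$, the vector $P_i$ therefore consists of two independent linear forms in indeterminates belonging to $i$ alone. Since also $d_{xy}\ne0$, every $d_{ij}$ is nonzero.

Put
$$
f_i=(-\eta)^{-t(i)}\ell_i(\alpha_0),\qquad f'_i=(-\eta)^{t(i)-m}\ell_i(\xi).
$$
These functions are nonzero, except for $f_x$. By (S.1), up to renaming parameters they belong to a finite list independent of $m$, and they involve only parameters from layers near $t(i)$. For $\Delta=t(j)-t(i)\ge0$,
$$
d_{ij}=(-\eta)^{m-\Delta}\big(f_if'_j-\eta^{2\Delta}f_jf'_i\big).
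$$
If $\Delta$ exceeds an absolute constant, the first product dominates. Otherwise the expression in parentheses belongs to a finite list of nonzero functions of the parameters in boundedly many consecutive layers. ∎

Let $U$ have $k+2$ elements, with $k\in\{1,2\}$, and let $T_1,\dots,T_k\in\mathcal L$. Let $L$ be the square matrix whose rows are the coefficients of $T_1,\dots,T_k,\alpha_0,\xi$ on $V_U$. Lemmas S.1 and S.2 and the Cauchy–Binet formula give
$$
\det\operatorname{Cov}^*(T_1,\dots,T_k\mid Z)
=\frac{(\det L)^2\det\operatorname{Cov}(V_U\mid Z)}{\det\operatorname{Cov}(\alpha_0,\xi\mid Z)}
\gtrsim\eta^K\left(\frac{\det L}{\eta^{\,m-\operatorname{diam}U}}\right)^2.\tag{S.2}
$$
Here $\det\operatorname{Cov}$ denotes the determinant of the covariance matrix of the listed variables. Enlarging $U$ can only increase the left side.

**Lemma S.3.** *Let $T_1,\dots,T_k$, $k\le2$, be probes at distinct nodes. Suppose that $U$ contains distinct vertices $i_1,\dots,i_k,j,l$, where $i_a$ lies in the cluster of $T_a$, and all but possibly $l$ are within distance four of one another. Then*
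$$
\operatorname{ord}\det\operatorname{Cov}^*(T_1,\dots,T_k\mid Z)\le K.
$$

*Proof.* We may assume that $U$ consists of these vertices. Row operations on $L$ delete the probes $T_a$ from $\alpha_0$ and $\xi$. The indeterminates $\ell_v(T_a)$ then occur only in row $a$. The coefficient of $\prod_a\ell_{i_a}(T_a)$ in $\det L$ is, up to sign, the correspondingly modified $d_{jl}$. Hence
$$
\operatorname{ord}\det L\le m-\operatorname{dist}(j,l)+K\le m-\operatorname{diam}U+K+4.
$$
Now apply (S.2). ∎

Call $(i,j,Z)$ *relevant* if it is locally open in $\mathcal M^1$ and $|U|\ge3$. This includes all triples in Lemma 4.3(b) with $|U|\ge3$. Put
$$
F=\operatorname{Cov}^*(V_i,V_j\mid Z).
$$

**Lemma S.4.** *There is an absolute constant $K_0$ such that $\operatorname{ord}F\le K_0$ for every relevant triple.*

*Proof.* The vertices $x$ and $y$ have the same ordinary neighbors, and vertices in one cluster have the same neighbors outside it. So every unshielded triple of $\mathcal M^1$ lies over an unshielded triple of $\mathcal G^0$.

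The function $F$ is polynomial in the loadings of $i$ and $j$. For $x$ and $y$, the $\lambda$'s play the role of loadings. Write $C_{uv}=\operatorname{Cov}^*(T_u,T_v\mid Z)$ for the short path under consideration. If $i$ and $j$ lie over $u$ and $v$, then $C_{uv}$ is a coefficient of $F$, up to a bounded power of $\eta$.

*Case 1: $i$ and $j$ lie in one cluster, or over an edge of type (T3).* A coefficient of $F$ is the conditional variance of a probe, up to a bounded power of $\eta$. Lemma S.3 applies.

*Case 2: $i$ and $j$ lie over an edge of type (T1).* Conditional covariances can be computed by restricting the density of the primitive variables to the subspace where $V_Z$, $\alpha_0$ and $\xi$ vanish. This subspace does not depend on the parameter $s$ of the edge. Up to normalization, the density depends on $s$ through the factor $\exp(\eta sT_uT_v)$. Therefore
$$
\partial_sC_{uv}=\eta\,(C_{uu}C_{vv}+C_{uv}^2)\ge\eta\,C_{uu}C_{vv}.\tag{S.3}
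$$
Lemma S.3 bounds the order of this derivative, and hence that of $C_{uv}$.

*Case 3: $\langle i,k,j\rangle$ is an unshielded triple with a noncollider $k\notin Z$.* For type (T4), we have $T_z=T_w$, and (S.3) applies to $(T_w,T_v)$.

For type (T2), $\eta^{-2}\partial_s\partial_{s'}C_{uv}$ is the joint cumulant of $T_uT_v$, $T_uT_w$ and $T_wT_v$. Let $\rho_1,\rho_2,\rho_3$ be the conditional correlations of the three probes. By Wick's formula, the cumulant equals
$$
C_{uu}C_{vv}C_{ww}\big(1+\rho_1^2+\rho_2^2+\rho_3^2+4\rho_1\rho_2\rho_3\big).
$$
If $\rho_1\rho_2\rho_3<0$, positive semidefiniteness gives $\sum_a\rho_a^2\le1$, so that $|\rho_1\rho_2\rho_3|\le3^{-3/2}$. The last factor is thus always at least $1/5$. Lemma S.3 applies to the three variances.

*Case 4: $\langle i,k,j\rangle$ is an unshielded triple with a collider $k\in Z$.* Let it lie over $\langle u,w,v\rangle$, and put $Z'=Z\setminus\{k\}$. In this case all covariances, including $C$, are taken given $Z'$. We have
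$$
F\cdot\operatorname{Var}^*(V_k)=\operatorname{Cov}^*(V_i,V_j)\operatorname{Var}^*(V_k)-\operatorname{Cov}^*(V_i,V_k)\operatorname{Cov}^*(V_k,V_j).
$$
The right side is polynomial in the loadings of $i,k,j$. Up to a bounded power of $\eta$, one of its coefficients is
$$
\Psi=C_{uv}C_{ww}-C_{uw}C_{wv}.
$$
Since $\operatorname{Var}^*(V_k)\lesssim1$, it suffices to bound $\operatorname{ord}\Psi$. The complement of $Z'$ contains $i,k,j$ and a fourth vertex, so Lemma S.3 applies to any two probes of the path.

For type (T4), with $u=z$, we have $\Psi=-\eta s(C_{ww}C_{vv}-C_{wv}^2)$. For type (T5), we have $\Psi=-(C_{uu}C_{vv}-C_{uv}^2)$. Both have bounded order.

For type (T2),
$$
\Psi=C_{ww}\operatorname{Cov}^*(T_u,T_v\mid Z',T_w).
$$
On $T_w=0$, the density depends on $s$ through $\exp(-\eta^2ss'T_uT_v)$. We can therefore argue as in (S.3). The required variances have bounded order, since
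$$
\operatorname{Var}^*(T_u\mid Z',T_w)=(C_{uu}C_{ww}-C_{uw}^2)/C_{ww},
$$
and likewise for $v$.

*Case 5: $\{i,j\}=\{x,y\}$.* Suppose that $U$ meets the cluster of some $w\in J$. For $\pi=\langle x,w,y\rangle$, the coefficient of $\lambda^\pi_x\lambda^\pi_y$ in $F$ is $\eta^4\operatorname{Var}^*(T^\pi_w\mid Z)$, and Lemma S.3 applies.

Otherwise, $V_Z$ determines $\beta_m+\eta\alpha_m$, by (4.2). The coefficient of the monomial $\lambda$ in $F$ is then
$$
\operatorname{Cov}^*(\alpha_m,\beta_m\mid Z)=-\eta\operatorname{Var}^*(\alpha_m\mid Z).
$$
Take an ordinary vertex $l\in U$, and apply (S.2) to $\{x,y,l\}$ with $T_1=\alpha_m$. By (S.1),
$$
\det L=\pm\eta^{-1}\ell_l\Big(\sum_t(-\eta)^{t-1}\tilde A_t\Big).
$$
Since $l$ lies over a node outside $J$, this has order at most $t(l)+1$. As $m-\operatorname{diam}\{x,y,l\}=t(l)$, the proof is complete. ∎

**Lemma S.5.** *There are an integer $\Lambda$ and a finite list of rational functions with the following property. For every $m$ and every relevant triple,*
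$$
F=\tilde F+O(\eta^{K_0+1}),
$$
*where $\tilde F$ is a member of the list, evaluated at $\eta$ and at parameters from $\Lambda$ consecutive layers. The member does not depend on the admissible assignment.*

*Proof.* Let $t_0$ and $t_1$ be the first and last layers meeting $U$. Put
$$
S=(-\eta)^{-t_0}\sum_{l\in U}\ell_l(\alpha_0)V_l=\sum_{l\in U}(-\eta)^{t(l)-t_0}f_lV_l,
$$
$$
S'=(-\eta)^{t_1-m}\sum_{l\in U}\ell_l(\xi)V_l=\sum_{l\in U}(-\eta)^{t_1-t(l)}f'_lV_l.
$$
Given $V_Z$, conditioning on $(\alpha_0,\xi)$ is equivalent to conditioning on $(S,S')$. Thus $F$ is an entry of a Schur complement in the covariance matrix of $(V_i,V_j,S,S')$ given $V_Z$.

The entries of this matrix are $O(\eta^{-K})$. Its $(S,S')$ block has determinant $\gtrsim\eta^K$. To see this, use Lemma S.1 and Cauchy–Binet, and apply Lemma S.2 to distinct vertices of $U$ in layers $t_0$ and $t_1$. For large $R$, changes of size $O(\eta^{R/5-K})$ in the entries therefore change $F$ by $O(\eta^{R/5-K})$, with a larger $K$ that does not depend on $R$. We make three such changes.

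First, suppose that $t(i)-t_0>R$. By Lemma S.1 and the geometric decay of the coefficients, the conditional covariances of $S$ with $V_i$, $V_j$ and $S'$ are $O(\eta^{R/5-K})$. Set them to zero, so that $S$ drops out of the Schur complement. If instead $t(i)-t_0\le R$, delete the terms of $S$ beyond layer $t(i)+R$.

Second, treat $S'$ symmetrically.

Third, remove from $Z$ all layers at distance more than $2R$ from $i$. The remaining variables lie within distance $R$ of $i$, so Lemma S.1 applies.

Call the resulting function $\tilde F$. Up to renaming parameters, it is determined by:

- the pattern of $i$, $j$ and $Z$ within distance $2R$ of $i$;
- the position of the ends of the graph, if they are within distance $2R+K$;
- which of $S$ and $S'$ were dropped.

For fixed $R$, there are finitely many possibilities. Take $R$ with $R/5-K\ge K_0+1$, and then $\Lambda$ large enough to cover all parameters involved. ∎

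**Proof of Lemma 4.3.** Take $\Lambda$ from Lemma S.5. For a fixed relevant triple, give all parameters distinct algebraically independent values. Lemmas S.4 and S.5 then show that $\operatorname{ord}\tilde F\le K_0$.

Now fix one $\Theta$, and an admissible assignment for each $m$. Only finitely many functions $\eta\mapsto\tilde F$ arise. In each, the parameter values are algebraically independent, so $|\tilde F|\gtrsim\eta^{K_0}$. Consequently,
$$
|F|\gtrsim\eta^{K_0}\quad\text{uniformly over all }m\text{ and all relevant triples.}\tag{S.4}
$$
We fix $\eta$ small enough for this and the estimates below.

(a) The vector $V^*$ has full support on the subspace $\sum_iV_iP_i=0$. Any two $P_i$ are independent by Lemma S.2. Hence this subspace has codimension two, and any $p_m-2$ components of $V^*$ are nonsingular. In particular the ordinary components are, and so is $W^\tau_\delta$.

(b) If $|U|\ge3$, part (a) shows that the conditional covariance of $W_i$ and $W_j$ tends to $F$ as $\delta\to0$. Variances are uniformly bounded, so (S.4) gives the claim.

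Let $U=\{i,j\}$. Let $Q_l\in\mathbb R^2$ be the coordinate vector of $P_l$ in the basis $(P_x,P_y)$. Then $\sum_lW_lQ_l=\delta(\zeta_x,\zeta_y)^\top$, which is independent of the ordinary components. With $\Gamma$ the covariance matrix of $(\zeta_x,\zeta_y)$, the precision matrix of $W$ therefore has entries $\delta^{-2}Q_i^\top\Gamma^{-1}Q_j$ plus terms that do not depend on $\delta$. It follows that
$$
\rho_{ij|Z}^2\longrightarrow\frac{(Q_i^\top\Gamma^{-1}Q_j)^2}{(Q_i^\top\Gamma^{-1}Q_i)(Q_j^\top\Gamma^{-1}Q_j)}.\tag{S.5}
$$

For ordinary $l$, the ratio of the first entry of $Q_l$ to the second is
$$
-\lambda/\eta+(-\eta)^{2(m-t(l))-1}f'_l/f_l.
$$
If $i$ and $j$ are more than $K$ layers below $m$, the directions of both vectors are within $O(\eta)$ of the first axis. The limit (S.5) then exceeds $1/2$.

For the remaining pairs, which have $\operatorname{dist}(i,j)\le4$, the limit belongs to a finite list of rational functions independent of $m$. It is nonzero if one vertex, say $i$, is ordinary: $Q_i$ consists of two independent linear forms in indeterminates absent from $Q_j$, and $Q_j\ne0$. For the pair $\{x,y\}$, the limit is $\tau^2/4$, and the triple is locally open only for $\tau=1$.

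(c) Let $m\ge q+4$ and $|Z|\le q$. Choose distinct $l,l'\notin Z\cup\{i,j\}$ within distance $q+3$ of $i$. Apply (S.2) to $\{i,l,l'\}$ with $T_1=V_i$, so that $\det L=\pm d_{ll'}$. By Lemma S.2, $\operatorname{Var}^*(V_i\mid Z\cup\{j\})$ is bounded below by a positive constant. The claim follows from
$$
1-\rho_{ij|Z}^2\ge\operatorname{Var}(W_i\mid W_Z,W_j)/\operatorname{Var}(W_i).\qquad∎
$$

### S.3. Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** For fixed $m$ and small $\delta$, the finitely many inequalities of Lemma 4.3 hold strictly for $W^\tau_\delta$. In a linear Gaussian DAG model, the unfaithful parameter values have Lebesgue measure zero [16, Theorem 3.2]. We can therefore perturb the model of Lemma 4.2 to a faithful one with positive error variances. Choose the perturbation so small that the inequalities persist and the covariance matrix changes by at most $\delta$. Call the new covariance matrix $\Sigma^\tau_\delta$.

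Together with Lemma 4.1, this proves (a), (c) and the inequality in (b). Since $\mathcal M^0$ is maximal, some set separates $x$ and $y$. By that inequality, it can only be the set of all other vertices. ∎

**Lemma S.6.** *Let $\Sigma_\delta\to\Sigma^*$ be $p\times p$ covariance matrices, where $\Sigma^*$ has rank $p-2$ and all its principal submatrices of that size are nonsingular. Let $D$ be diagonal, with independent entries uniform on $[1,2]$. Given $D$, draw $n\le p/2-1$ observations from $N(0,D\Sigma_\delta D)$. The marginal law of the sample converges in total variation to a limit that depends only on $\Sigma^*$.*

*Proof.* The data matrix is $\phi_\delta(G,D)=G\Sigma_\delta^{1/2}D$, where $G$ is an $n\times p$ standard Gaussian matrix. The maps $\phi_\delta$ converge locally in $C^1$ to $\phi_0(G,D)=XD$, where $X=G(\Sigma^*)^{1/2}$. We claim that the derivative of $\phi_0$ is onto almost everywhere.

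Let $P$ be a $p\times2$ matrix whose columns span the kernel of $\Sigma^*$. By assumption, any two of its rows $P_i^\top$ are independent. After right multiplication by $D^{-1}$, variations of $G$ give all matrices $Y$ with $YP=0$. Taking variations of $D$ into account, the derivative is onto if the matrices $X_iP_i^\top$ span $\mathbb R^{n\times2}$. Here $X_i$ is the $i$th column of $X$.

The first $2n\le p-2$ columns of $X$ have a joint density. The determinant of the corresponding $2n$ matrices, viewed as vectors, is a polynomial in these columns. It is nonzero when $X_{2k-1}$ and $X_{2k}$ both equal the $k$th unit vector, for $k=1,\dots,n$. It is therefore nonzero almost surely, which proves the claim.

The rest is a standard argument on images of measures (compare [7]). Near a point where the derivative is onto, append a fixed linear map to $\phi_0$ to obtain a diffeomorphism on a small ball. The same linear map works for $\phi_\delta$ when $\delta$ is small. By the change-of-variables formula, the images of any continuous density with compact support in the ball converge in $L^1$. So do their marginals. Finite linear combinations of such densities approximate the density of $(G,D)$ in $L^1$. ∎

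**Proof of Theorem 3.2.** Take the smallest $m$ allowed in Theorem 3.1 with $p_m\ge2n+2$. Then $p_m\le2n+C_0=r$ for an absolute constant $C_0$.

Form $k=\lfloor p/r\rfloor$ independent copies of the construction, and add independent isolated variables to reach dimension $p$. In each copy, choose $\tau$ by a fair coin and rescale the variables as in Lemma S.6. Rescaling changes neither the MAG nor the partial correlations. Each Possible-D-SEP set lies within one copy, so (B5) holds. All these distributions thus belong to $\mathcal P(p,q,r,c,M)$.

The $2^k$ outcomes of the coins give distinct skeletons. By Theorem 3.1(c) and Lemma S.6, the corresponding laws of the sample converge in total variation to a common limit as $\delta\to0$. The average probability of success of any estimator is therefore at most $2^{-k}+o(1)$. The infimum over the class is no larger. ∎

### S.4. Proofs of Theorem 3.3 and Remark 2.1

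**Proof of Theorem 3.3.** A Gaussian sample partial correlation given $Z$ is distributed as an ordinary sample correlation based on $n-|Z|$ observations [2, Section 4.3]. Bernstein's inequality for the standardized sample variances and covariance gives
$$
\mathbb P\big[|\hat\rho_{ij|Z}-\rho_{ij|Z}|>c/4\big]\le C\exp(-nc^2/C)\qquad\text{for }|Z|\le n/2,
$$
with an absolute constant $C$. There are at most $p^2(ep/s)^s$ triples with $|Z|\le s$. For $n\ge n(s)$, all their errors are thus at most $c/4$ with probability at least $1-\varepsilon$.

We may assume that $n\ge4(s+3)$, so the test thresholds on the $z$-scale lie in $[c/2,0.6c]$. On the event above, every zero partial correlation of order at most $s$ is accepted, and every one of absolute value at least $c$ is rejected.

(a) Take $s=q$. By (B3), no test of order at most $q$ removes an edge of $\mathcal M$. The current adjacency sets therefore contain the true ones, which have size at most $q$. By the end of order $q$, Step 1 has removed every edge outside the local skeleton. It then stops, by (B2).

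The later steps also use tests of order at most $q$, so (i) holds. Each remaining edge was tested given all subsets of the final adjacency sets of its endpoints, and was found dependent each time. This gives (ii′).

(b) Take $s=r$. No true edge is removed. Every nonadjacent pair is separated by a subset of a Possible-D-SEP set [5, Section 3.1], and is removed by (B5). ∎

**Proof of Remark 2.1.** Let $\epsilon_a$ be the residual of $W_a$ on its parents. Residuals of nonadjacent vertices are uncorrelated [14, Section 8]. If $a$ is a proper ancestor of $v$, a directed path connects them given $\operatorname{pa}(a)$. Hence
$$
\frac{\operatorname{Cov}(W_v,\epsilon_a)^2}{\operatorname{Var}(\epsilon_a)}\ge c^2\operatorname{Var}(W_v\mid W_{\operatorname{pa}(a)})\ge c^2(1-M^2)^q\operatorname{Var}(W_v).
$$
Among the proper ancestors of $v$, a fraction of at least $1/(q+1)$ are pairwise nonadjacent. Bessel's inequality for their residuals gives the bound. ∎
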